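\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\def\bR{{\mathbf{R}}}
\def\bE{{\mathbf{E}}}
\def\cA{{\cal A}}
\def\cG{{\cal G}}
\def\cL{{\cal L}}
\def\cN{{\cal N}}
\def\bt{{\mathbf{t}}}
\def\mfn{{\mathfrak{n}}}
\def\mfm{{\mathfrak{m}}}
\def\mfl{{\mathfrak{l}}}
\def\qed{\hfill$\Box$\par}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1$^o$.}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\title{A Dvoretzky theorem for regular norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how large a subspace one can find, in an arbitrary $n$-dimensional real normed space, on which the norm is {\sl regular} in the sense of Juditsky and Nemirovski, with parameters polylogarithmic in $n$. For large $n$, the answer is $n^{\Theta(1/\ln\ln n)}$. Every norm is $(O(\ln k),O(1))$-regular on a subspace of dimension $k\geq n^{1/(41\ln\ln n)}$. On the other hand, there are norms for which all subspaces of dimension $n^{\omega/\ln\ln n}$ have type 2 constant at least $(\ln n)^{c\omega-2}$, with an absolute constant $c>0$. The same order $n^{\Theta(1/\ln\ln n)}$ is obtained for the dimension of almost symmetric subspaces which every $n$-dimensional space is guaranteed to contain.
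\end{abstract}

\section{Introduction}
A norm is called {\sl regular} when it is close to a norm whose square has a Lipschitz continuous gradient. The notion is due to Juditsky and Nemirovski \cite{JN08}; it involves a smoothness parameter $\varkappa$ and an approximation factor $\varsigma$, see Section \ref{sec:def}. When these are moderate, the space has a moderate type 2 constant, its martingales obey large deviation bounds of Euclidean type, and the ball of the conjugate norm admits a good proximal setup.

It is shown in \cite{JN22} that aggregating $K$ regular norms costs only an additive $\ln K$ in $\varkappa$, up to absolute constant factors. Hence the norms with {\sl logarithmic} regularity parameters form a wide class. Along with the uniform and the spectral norms, it contains all ellitopic and spectratopic norms of polynomial size. For the purposes listed above, these norms are nearly as good as the Euclidean one. Not every norm is in the class: for $\|\cdot\|_1$ on $\bR^n$ one has $\varkappa\varsigma^4\geq n$. This leads to the question we address:
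\begin{quote}
{\sl On how large a subspace must an arbitrary norm on $\bR^n$ be regular with logarithmic, or polylogarithmic, parameters?}
\end{quote}
With ``Euclidean'' in place of ``regular,'' the answer is given by Dvoretzky's theorem and is of order $\ln n$. The obstruction there is the uniform norm, which for us is no obstruction at all. The best earlier bounds we know of are the following.
\begin{enumerate}
\item Alon and Milman \cite{AM83} proved that every $n$-dimensional space nearly contains $\ell_2^k$ or $\ell_\infty^k$ with $k\geq\exp\{c\sqrt{\ln n}\}$. Both these spaces are logarithmically regular.
\item Answering questions of Milman \cite{Mil86}, Szarek and Tomczak-Jaegermann \cite{ST04} built $n$-dimensional spaces in which every subspace of dimension $d\sqrt{n\ln n}$ contains $\ell_1^{\lfloor cd\rfloor}$. So the answer cannot exceed $\sqrt n$ by more than a polylogarithmic factor.
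\end{enumerate}
We show that neither bound is the truth: the right dimension is $\exp\{\Theta(\ln n/\ln\ln n)\}$. In particular, regular subspaces of nearly polynomial dimension always exist, while those of polynomial dimension need not.

On the way we settle, with the same precision, the analogous question for almost {\sl symmetric} subspaces. Its study was begun by Amir and Milman \cite{AmM80} and continued by Gowers \cite{Gow89,Gow90a,Gow90b}. They obtained almost symmetric block bases of polynomial length under growth assumptions on the original sequence. Gowers also gave examples which limit the length of symmetric block bases, and our upper bound in the symmetric case should be compared with these. Without assumptions on the space, the best lower bound known to us was again that of \cite{AM83}.

The lower bound combines random blocks, as in \cite{AmM80,Gow90a}, with James' blocking \cite{James} and with random selection in the spirit of \cite{GZ84,Tal95b}. The new point is that when random blocks fail to be symmetric, the distance to the cube can be reduced to about its square root while the dimension is merely divided by $k^3$. In James' argument this costs a square root of the dimension. The example behind the upper bound is a weighted {\sl sum} of iterated $\ell_p$ norms, each of them ellitopic. It is analyzed by means of an iterated inequality of Rosenthal type \cite{Ros70}.

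Section \ref{sec:main} contains the definitions and the main results, Theorems \ref{th:low} and \ref{th:up}. In Section \ref{sec:ill} they are applied to ellitopic, spectratopic and symmetric sections of convex bodies. The proofs are collected in the appendix.

\section{Problem statement and main results}\label{sec:main}
\subsection{Regular and symmetric norms}\label{sec:def}
All spaces are real, and $O(1)$ denotes positive absolute constants. Two norms are {\em within factor $\varsigma$} of each other if their ratio stays in $[\varsigma^{-1},\varsigma]$. As in \cite{JN08,JN22}, a norm $\mfn$ is {\em $\varkappa$-smooth} if $\Phi=\mfn^2$ is continuously differentiable and
\[
\Phi(x+y)\leq\Phi(x)+[\nabla\Phi(x)]^Ty+\varkappa\Phi(y)\quad\forall x,y.
\]
A norm is {\em $(\varkappa,\varsigma)$-regular} if it is within factor $\varsigma$ of a $\varkappa$-smooth one. The {\em type 2 constant} $T(E)$ of a normed space $E$ is the smallest $T$ such that $\bE\|\sum_i\varepsilon_ix_i\|^2\leq T^2\sum_i\|x_i\|^2$ for all finite collections $x_i\in E$. Here and below $\varepsilon_i$ are independent uniformly distributed signs. For a $(\varkappa,\varsigma)$-regular norm,
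\begin{equation}\label{eq:type}
T(E)\leq\varsigma^2\sqrt\varkappa.
\end{equation}
We use two known facts about regularity:
\begin{itemize}
\item The norm $\|\cdot\|_q$, $2\leq q<\infty$, is $(q-1)$-smooth \cite{JN08}.
\item The maximum of $K$ norms on a common space, each $(\varkappa,\varsigma)$-regular, is $(O(1)[\ln(K+1)+\varkappa],O(1)\varsigma)$-regular. This is \cite[Theorem 2.1]{JN22} with the maximum as aggregating function, restricted to the diagonal.
\end{itemize}
A norm on $\bR^k$ is {\em absolute} if it is invariant under changes of signs of the coordinates, and {\em symmetric} if it is also invariant under their permutations. A norm on a subspace is called symmetric if it is so in some basis.

\subsection{Main results}
\begin{theorem}\label{th:low}
There are absolute constants $n_0,c_1,c_2$ with the following property. For every $n\geq n_0$ and every norm on $\bR^n$, there is a subspace of dimension
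\[
k\geq n^{1/(41\ln\ln n)}
\]
on which the norm is $(c_1\ln k,c_2)$-regular.
\end{theorem}
Only the constant in the exponent can be improved, even if one asks for much less than regularity:
\begin{theorem}\label{th:up}
There are absolute constants $n_0$ and $c>0$ with the following property. For every $n\geq n_0$ there is an absolute norm on $\bR^n$ such that, for all subspaces $E\subset\bR^n$ and all $\omega>0$,
\[
\dim E\geq n^{\omega/\ln\ln n}\quad\Rightarrow\quad T(E)\geq(\ln n)^{c\omega-2}.
\]
\end{theorem}
Thus, for fixed $\delta>0$ and large $n$, every subspace of dimension at least $n^\delta$ of this space has type 2 constant at least $\exp\{\frac12c\delta(\ln\ln n)^2\}$, which exceeds any fixed power of $\ln n$.

Theorem \ref{th:low} is derived from three statements. The first produces a symmetric subspace.
\begin{theorem}\label{th:sym}
For every $\epsilon\in(0,1)$ there is $n_0(\epsilon)$ such that for $n\geq n_0(\epsilon)$, every norm on $\bR^n$ is within factor $1+\epsilon$ of a symmetric norm on some subspace of dimension $\lceil n^{1/(10\ln\ln n)}\rceil$.
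\end{theorem}
The second is an aggregation rule. Let $a_1^*\geq a_2^*\geq...$ be the magnitudes of the entries of a vector $a$, followed by zeros, and let
\[
Q_r(a)=\Big(\frac1r\sum_{i\leq r}(a_i^*)^2\Big)^{1/2},\quad r=1,2,...
\]
In contrast to \cite{JN22}, it is the norms $Q_r$ themselves, not their squares, which are aggregated.
\begin{proposition}\label{pr:agg}
Let $k\geq2$, let $M\geq1$, and let $\Gamma\subset\bR^M_+$ be a bounded set containing a nonzero vector. Then the norm
\[
\mfm(a)=\sup_{\gamma\in\Gamma}\sum_{r\leq M}\gamma_rQ_r(a)
\]
on $\bR^k$ has the following properties:
\begin{enumerate}
\item[{\rm(i)}] it is $(O(1)\ln k,O(1))$-regular;
\item[{\rm(ii)}] it is within factor $O(1)\sqrt{\ln k}$ of $\theta^{1/2}(a_1^2,...,a_k^2)$, where $\theta$ is a symmetric norm.
\end{enumerate}
\end{proposition}
\begin{proposition}\label{pr:sym}
For $k\geq2$ and every symmetric norm $\|\cdot\|$ on $\bR^{k^4}$, there is a linear embedding $P:\bR^k\to\bR^{k^4}$ such that the norm $a\mapsto\|Pa\|$ has properties {\rm(i)} and {\rm(ii)}.
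\end{proposition}

\paragraph{Remark.} The parameters $(c_1\ln k,c_2)$ in Theorem \ref{th:low} are the best possible in order. Indeed, by \cite{SchT}, a subspace of $\ell_\infty^n$ of the dimension $k$ in question contains a 2-isomorphic copy of $\ell_\infty^{\lfloor k^{1/3}\rfloor}$ when $n$ is large, so that $\varkappa\varsigma^4\geq\ln k/O(1)$ by (\ref{eq:type}). We have not tried to match the constants in the exponents in Theorems \ref{th:low} and \ref{th:up}. Also, Theorem \ref{th:low} is an existence result: we do not claim that the subspace can be found efficiently.

\section{Illustration: ellitopic, spectratopic and symmetric sections}\label{sec:ill}
\paragraph{Ellitopic and spectratopic norms.} Following \cite[Section 3]{JN22}, consider norms of the form
\[
\theta^{1/2}\big(\|S_1[x]\|^2,...,\|S_K[x]\|^2\big),
\]
where $\theta$ is an absolute norm and $S_i$ are linear mappings. Such a norm and its factor-norms are called {\em ellitopic} if the $S_i$ take values in Euclidean spaces. They are called {\em spectratopic} if the $S_i$ take values in spaces of symmetric $d_i\times d_i$ matrices with the spectral norm. The {\em size} of the norm is $K$ in the first case and $\sum_id_i$ in the second. By \cite[Theorem 3.1]{JN22}, norms of size $N$ of either kind are $(O(1)\ln(N+1),O(1))$-regular.

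\paragraph{The result.} Fix $A\geq1$ and $\epsilon\in(0,1)$, and consider the following properties of a subspace $E$ of an $n$-dimensional normed space:
\begin{enumerate}
\item[(a)] the norm on $E$ is $(c_1\ln n,c_2)$-regular, with $c_1,c_2$ from Theorem \ref{th:low};
\item[(b)] $T(E)\leq\ln^An$;
\item[(c)] the norm on $E$ is within factor $\ln^An$ of an ellitopic or spectratopic norm of size at most $\exp\{\ln^An\}$;
\item[(d)] the norm on $E$ is within factor $1+\epsilon$ of a symmetric norm;
\item[(e)] the norm on $E$ is within factor $\ln^An$ of a symmetric norm.
\end{enumerate}
\begin{theorem}\label{th:ill}
Choose one of the properties {\rm(a)--(e)}. Let $k(n)$ be the largest integer such that every $n$-dimensional normed space has a subspace of dimension at least $k(n)$ with this property. Then, for all $n\geq n_0(A,\epsilon)$,
\[
\frac{\ln n}{41\ln\ln n}\leq\ln k(n)\leq O(1)A\,\frac{\ln n}{\ln\ln n}.
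\]
\end{theorem}

\appendix
\section{Appendix}
The standard facts {\bf F1}--{\bf F5} used below are stated in Section \ref{sec:facts}. Notation introduced in a subsection is local to it.

\subsection{Proof of Theorem \ref{th:sym}}
Let $k=\lceil n^{1/(10\ln\ln n)}\rceil$. We assume throughout that $n$, and with it $k$, is large in terms of $\epsilon$. In particular,
\begin{equation}\label{eq:nk}
\ln n\geq9\ln k\ln\ln k.
\end{equation}
Suppose that no $k$-dimensional subspace is as required. We shall arrive at a contradiction.

Let $B_*$ be the unit ball of the conjugate norm. By an {\em $(N,U)$-system} we mean a finite family of at least $N$ vectors $x_i$ such that $\|x_i\|\geq1$ for all $i$ and $\|\sum_ia_ix_i\|\leq U\|a\|_\infty$ for all $a$. The last condition says that $\sum_i|f^Tx_i|\leq U$ for all $f\in B_*$.

\begin{lemma}\label{lem:sel}
Let $\{x_i\}$ be an $(N,U)$-system, and let $\delta_i$ be independent Bernoulli variables with mean $\rho$, independent of the $\varepsilon_i$. If $\rho N\geq16$, then some subfamily is a
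$\big(\rho N/2,\ 2\rho U+4\bE\|\sum_i\varepsilon_i\delta_ix_i\|\big)$-system.
\end{lemma}
{\bf Proof.} Let $Z=\sup_{f\in B_*}\sum_i\delta_i|f^Tx_i|$. By {\bf F5}, $\bE Z\leq\rho U+2\bE\|\sum_i\varepsilon_i\delta_ix_i\|$. The event $Z\leq2\bE Z$ has probability at least $1/2$. By Chebyshev's inequality, the event $\sum_i\delta_i\geq\rho N/2$ has probability at least $3/4$. So both can occur together. \qed

\step{1} {\sl There is a $(\sqrt n/4,k)$-system.} Take the Euclidean structure and the vectors $e_i$ given by {\bf F1}, and let $g$ be the corresponding standard Gaussian vector. A Euclidean norm is symmetric, so by {\bf F2} and our supposition $\bE\|g\|\leq C(\epsilon)\sqrt k$. The vectors $x_i=2e_i$ form an $(n/2,2\sqrt n)$-system. By Jensen's inequality, $\bE\|\sum_i\varepsilon_i\delta_ix_i\|\leq2\sqrt{\pi/2}\,\bE\|g\|$. It remains to apply Lemma \ref{lem:sel} with $\rho=n^{-1/2}$ and to note that $4+11C(\epsilon)\sqrt k\leq k$.

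\step{2} Put $A=100/\epsilon$. We claim that
\begin{quote}
{\sl if there is an $(N,U)$-system with $N\geq32k$ and $U\leq k$, then there is an $(N/k^3,A\sqrt U)$-system.}
\end{quote}
Choose a maximal collection of disjoint index sets of cardinality at most $k^2$, each supporting a sum $\sum\pm x_i$ of norm at least $\sqrt U$. If there are at least $N/(2k^2)$ of them, then these sums, divided by $\sqrt U$, form an $(N/(2k^2),\sqrt U)$-system, and we are done. Otherwise delete them. We are left with an $(N/2,U)$-system such that
\begin{equation}\label{eq:sparse}
\sum_{i\in J}|f^Tx_i|\leq\sqrt U\quad\hbox{whenever }|J|\leq k^2,\ f\in B_*.
\end{equation}
Let $\pi_i$ be uniformly distributed on $\{1,...,k\}$, independent of each other and of the signs. For $a\in\bR^k$ put
\[
Pa=\sum_i\varepsilon_ia_{\pi_i}x_i,\qquad F(a)=\bE\|Pa\|,\qquad F_1=F([1;0;...;0]).
\]
The seminorm $F$ is invariant under permutations and sign changes, whence $F(a)\geq F_1\|a\|_\infty$. If $F_1\leq24\sqrt U/\epsilon$, then Lemma \ref{lem:sel} with $\rho=1/k$ gives an $(N/(4k),2+96\sqrt U/\epsilon)$-system, and we are done again.

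It remains to exclude the case $F_1>24\sqrt U/\epsilon$. For $f\in B_*$, let $\bar f$ be obtained from the vector $(f^Tx_i)_i$ by zeroing its $k^2$ entries of largest magnitude. By (\ref{eq:sparse}), $\|\bar f\|_\infty\leq\sqrt U/k^2$, so that $\|\bar f\|_2^2\leq U^{3/2}/k^2$. Hence $G(\xi)=\sup_{f\in B_*}\bar f^T\xi$ is a convex function with Euclidean Lipschitz constant at most $U^{3/4}/k$. Again by (\ref{eq:sparse}),
\[
\Big|G(\xi)-\big\|{\textstyle\sum_i}\xi_ix_i\big\|\Big|\leq\sqrt U\quad\hbox{when }\|\xi\|_\infty\leq1.
\]
Fix $a$ with $\|a\|_\infty=1$ and apply {\bf F3} to the independent variables $\xi_i=\varepsilon_ia_{\pi_i}$, with deviation $\sqrt U$. Since $k^2/\sqrt U\geq k^{3/2}$, we get
\begin{equation}\label{eq:conc}
\big|\|Pa\|-F(a)\big|\leq3\sqrt U\|a\|_\infty\leq\eta F(a),\qquad\eta=\epsilon/8,
\end{equation}
outside an event of probability at most $O(1)\exp\{-k^{3/2}/O(1)\}$. By homogeneity, the same is true for every fixed $a$.

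The unit sphere of $F$ has an $\eta$-net, in the norm $F$, with at most $(3/\eta)^k$ points. As $k$ is large, some realization of $P$ satisfies (\ref{eq:conc}) on the entire net. The maximum $\mu$ of $\|Pa\|$ on the sphere then obeys $\mu\leq1+\eta+\eta\mu$, so $\mu\leq1+\epsilon$. The minimum is at least $1-\eta-\eta\mu\geq1/(1+\epsilon)$. Thus the image of $P$ is a $k$-dimensional subspace as required, contrary to our supposition. The claim is proved.

\step{3} Start with the system from 1$^o$ and apply 2$^o$ repeatedly. After $i$ steps the second parameter is $A^2(k/A^2)^{2^{-i}}\leq k$. After $i_0=\lceil\log_2\log_2k\rceil$ steps it is at most $2A^2$. Choose an integer $d=d(\epsilon)\geq1$ with $(2A^2)^{2^{-d}}\leq1+\epsilon/2$. Since $3/\ln2<9/2$, (\ref{eq:nk}) gives $\sqrt n/4\geq k^{3i_0+2^d}$. So all $i_0$ steps are legitimate, and they produce a $(k^{2^d},2A^2)$-system.

We finish with James' argument. For integer $N$, an $(N^2,U)$-system yields an $(N,\sqrt U)$-system. Indeed, form $N$ disjoint groups of $N$ vectors. Either some group is an $(N,\sqrt U)$-system, or each group has a signed sum of norm greater than $\sqrt U$, and then we divide these sums by $\sqrt U$. After $d$ such steps we have a $(k,1+\epsilon/2)$-system $x_1,...,x_k$. If $\|a\|_\infty=|a_j|=1$, then
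\[
1+\epsilon/2\geq\Big\|\sum_ia_ix_i\Big\|\geq2\|x_j\|-\Big\|a_jx_j-\sum_{i\neq j}a_ix_i\Big\|\geq1-\epsilon/2.
\]
So on the span of the $x_i$ the norm is within factor $1+\epsilon$ of the symmetric norm $\|a\|_\infty$. This is the desired contradiction. \qed

\subsection{Proof of Proposition \ref{pr:agg}}
On $\bR^k$ we have $Q_r=\sqrt{k/r}\,Q_k$ for $r>k$, so we may assume that $M=k$. We may also assume that $\mfm$ equals 1 at the standard basis vectors. Then $\mfm\geq\|\cdot\|_\infty=Q_1$, and $\sum_r\gamma_r\leq\sqrt k$ for $\gamma\in\Gamma$. Put $L=\lfloor\log_2k\rfloor$.

\step{1} {\sl $\mfm$ is within factor $O(1)$ of the maximum of at most $4k^2$ norms of the form}
\begin{equation}\label{eq:l}
\mfl(a)=\sum_{i=0}^I2^iQ_{r_i}(a),\qquad I\leq L,\quad 1\leq r_0\leq...\leq r_I\leq k,\quad r_i\hbox{ powers of }2.
\end{equation}
Indeed, let $\gamma\in\Gamma$ and $S=\sum_r\gamma_r$. Recall that $Q_r$ is nonincreasing in $r$. If $S<1$, then $\sum_r\gamma_rQ_r\leq Q_1$. Otherwise let $I=\lfloor\log_2S\rfloor$ and $r(u)=\min\{r:\gamma_1+...+\gamma_r\geq u\}$. Then $\sum_r\gamma_rQ_r=\int_0^SQ_{r(u)}du$, whence
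\[
\frac12\sum_{i=0}^I2^iQ_{r(2^i)}\leq\sum_r\gamma_rQ_r\leq Q_1+\sum_{i=0}^I2^iQ_{r(2^i)}.
\]
Rounding $r(2^i)$ down to a power of 2 changes each term by a factor of at most $\sqrt2$. Finally, $Q_1$ is of the form (\ref{eq:l}), and there are at most $\binom{2L+2}{L+1}\leq4k^2$ norms of this form.

Part (ii) follows at once. Each $\mfl$ is within factor $\sqrt{L+1}$ of $(\sum_i4^iQ_{r_i}^2)^{1/2}$, and $Q_r^2(a)$ is a symmetric norm of $[a_1^2;...;a_k^2]$. By the rule for maxima from Section \ref{sec:def}, to get (i) it suffices to show that every norm (\ref{eq:l}) is $(O(1)\ln k,\sqrt2)$-regular.

\step{2} By a {\em dyadic martingale} we mean a finite sum $W=\sum_\nu\varepsilon_\nu d_\nu$, where $d_\nu\in\bR^k$ is a function of $\varepsilon_1,...,\varepsilon_{\nu-1}$. We claim that
\begin{equation}\label{eq:mart}
\bE\,\mfl^2(W)\leq\kappa\sum_\nu\bE\,\mfl^2(d_\nu),\qquad\kappa=O(1)\ln k.
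\end{equation}
Put $r_{I+1}=k+1$ and $q_{il}=2+\ln(r_{l+1}/r_i)$ for $0\leq i\leq l\leq I$. Rank the entries of a vector $d$ by decreasing magnitude. Let $d^{<i}$ keep the entries of rank less than $r_i$, and let $d^{(l)}$ keep those of rank in $[r_l,r_{l+1})$. Then $d=d^{<i}+\sum_{l\geq i}d^{(l)}$, and
\[
r_i^{-1/2}\|d^{<i}\|_2\leq Q_{r_i}(d),\qquad
r_i^{-1/q_{il}}\|d^{(l)}\|_{q_{il}}\leq(r_{l+1}/r_i)^{1/q_{il}}d^*_{r_l}\leq{\rm e}\,Q_{r_l}(d).
\]
Splitting each $d_\nu$ in this way splits $W$ into dyadic martingales. For $q\geq2$ we have $Q_r\leq r^{-1/q}\|\cdot\|_q$. By smoothness, $\|\cdot\|_q$ satisfies (\ref{eq:mart}) with $q-1$ in the role of $\kappa$. Hence, with $b_l=2^l(\sum_\nu\bE Q_{r_l}^2(d_\nu))^{1/2}$,
\[
2^i\big(\bE Q_{r_i}^2(W)\big)^{1/2}\leq b_i+{\rm e}\sum_{l\geq i}2^{i-l}\sqrt{q_{il}}\,b_l\leq4\sum_{l\geq i}2^{i-l}\sqrt{q_{il}}\,b_l.
\]
Summing over $i$ and using the Cauchy inequality, we get
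\[
\bE\,\mfl^2(W)\leq32\Big(\sum_{i\leq l}2^{i-l}q_{il}\Big)\sum_lb_l^2.
\]
Here $\sum_lb_l^2\leq\sum_\nu\bE\,\mfl^2(d_\nu)$, while
\[
\sum_{i\leq l}2^{i-l}q_{il}\leq4(I+1)+\sum_{\mu=0}^I\ln\frac{r_{\mu+1}}{r_\mu}\sum_{i\leq\mu\leq l}2^{i-l}\leq4(L+1)+4\ln(k+1).
\]
This proves (\ref{eq:mart}).

\step{3} We pass from (\ref{eq:mart}) to regularity by Pisier's construction \cite{Pis75}. Let
\[
\Phi(x)=\sup_W\Big\{\bE\,\mfl^2(x+W)-2\kappa\sum_\nu\bE\,\mfl^2(d_\nu)\Big\},
\]
where $W$ runs through the dyadic martingales. By (\ref{eq:mart}), $\mfl^2\leq\Phi\leq2\mfl^2$. Being convex, even and homogeneous of degree 2, $\Phi$ is the square of a norm. Considering martingales with $d_1=y$, we get
\[
\Phi(x+y)+\Phi(x-y)\leq2\Phi(x)+4\kappa\,\mfl^2(y).
\]
Therefore $\Phi(x+y)\leq\Phi(x)+g^Ty+4\kappa\Phi(y)$ for every subgradient $g$ of $\Phi$ at $x$. So the convex function $\Phi$ is differentiable, hence continuously differentiable, and $\sqrt\Phi$ is $4\kappa$-smooth. \qed

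\subsection{Proofs of Proposition \ref{pr:sym} and Theorem \ref{th:low}}
\step{1} Let $M=k^4$ and $B=k^3$. Normalize the norm to be 1 at the standard basis vectors, and let $\phi=\|[1;...;1]\|$. Every $f$ in the conjugate unit ball has $\|f\|_\infty\leq1$ and $\|f\|_1\leq\phi$, so $\|\cdot\|\leq\sqrt\phi\,\|\cdot\|_2$. Also, $\bE\|g\|\geq\sqrt{2/\pi}\,\phi$ for a standard Gaussian $g$. If $\phi/k$ exceeds a suitable absolute constant, {\bf F2} gives a $k$-dimensional subspace on which the norm is within factor 2 of a Euclidean one, and there is nothing more to prove. So let $\phi\leq O(1)k$.

\step{2} Write $x_r^{**}=(x_1^*+...+x_r^*)/r$. By symmetry, $\|x\|$ is the maximum of $\sum_if_ix_i^*$ over the vectors $f$ of the conjugate unit ball with $f_1\geq...\geq f_M\geq f_{M+1}:=0$. Let $\Gamma$ consist of the corresponding vectors $\gamma_r=r(f_r-f_{r+1})$. Summation by parts gives
\[
\|x\|=\max_{\gamma\in\Gamma}\sum_{r\leq M}\gamma_rx_r^{**},\qquad\sum_r\gamma_r\leq\phi\ \ \forall\gamma\in\Gamma.
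\]
Let $Pa$ have the entries $a_i/\sqrt j$, $i\leq k$, $j\leq B$. We claim that
\begin{equation}\label{eq:Q}
(Pa)_r^{**}\leq2Q_r(a)\ \hbox{ for all }r,\qquad(Pa)_r^{**}\geq\tfrac12Q_r(a)\ \hbox{ for }r\leq B.
\end{equation}
Take any $r$ entries of $Pa$, and let $r_i$ of them stem from $a_i$. At most $r$ of the $r_i$ are nonzero, so the sum of the magnitudes is at most $2\sum_i|a_i|\sqrt{r_i}\leq2rQ_r(a)$.

Conversely, let $a\neq0$ and $r\leq B$. For each of the $\min[r,k]$ largest $|a_i|$, take the first $r_i=\lceil a_i^2/Q_r^2(a)\rceil\leq r$ entries stemming from $a_i$. These are at most $2r$ entries, so the sum of their magnitudes is at most $2r(Pa)_r^{**}$. This sum is at least $\sum|a_i|\sqrt{r_i}\geq rQ_r(a)$, and (\ref{eq:Q}) follows.

Let $\mfm$ be the norm associated with $\Gamma$ in Proposition \ref{pr:agg}. For $r>B$ we have $Q_r(a)\leq\|a\|_\infty/k\leq\|Pa\|/k$. Together with (\ref{eq:Q}), this gives
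\[
\tfrac12\|Pa\|\leq\mfm(a)\leq(2+\phi/k)\|Pa\|\leq O(1)\|Pa\|.
\]
Proposition \ref{pr:sym} now follows from Proposition \ref{pr:agg}.

\step{3} To prove Theorem \ref{th:low}, let $k=\lceil n^{1/(41\ln\ln n)}\rceil$. For large $n$ we have $k^4\leq n^{1/(10\ln\ln n)}$. Apply Theorem \ref{th:sym} with $\epsilon=1/2$, keep $k^4$ vectors of the symmetric basis, and apply Proposition \ref{pr:sym}. \qed

\subsection{Proof of Theorem \ref{th:up}}
The norm will be a sum of many terms. We show that every large subspace gives rise to many vectors whose norms are carried by almost disjoint sets of terms. This forces $\ell_1$-like behavior.

\subsubsection{The norm}
Throughout, $n$ exceeds a suitable absolute constant. Set
\begin{gather*}
h=\Big\lfloor\frac{\ln\ln n}{42}\Big\rfloor,\quad s=\lceil n^{1/h}\rceil,\quad\sigma=\ln s,\quad\beta=64^{-h},\\
m=\lceil\ln^{1/4}n\rceil,\quad g=\lceil\ln^{1/8}n\rceil,\quad\tau=\beta/m,\quad D=\ln^{1/3}n.
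\end{gather*}
Then $n\leq s^h\leq n^2$, $\beta\geq\ln^{-1/10}n$, and $\ln n/h\leq\sigma\leq43\ln n/\ln\ln n$. Comparing powers of $\ln n$, we see that
\begin{equation}\label{eq:par}
D\leq\frac{\tau\sigma}{4m},\qquad\frac{6hg\sigma}{m}\leq\frac{\beta\sigma}2,\qquad3D+1<\frac{\beta\sigma}2,\qquad(\ln\ln n)^2=o(D).
\end{equation}
Let $\cA$ be the set of vectors $\alpha=(\alpha_0,...,\alpha_h)$ with
\[
\alpha_0=1,\qquad\alpha_h=\beta,\qquad\alpha_t=64^{-t}+\tau z_t,\ \ z_t\in\{-m,...,m\},\quad1\leq t<h.
\]
Then $\alpha_{t+1}\leq\alpha_t/60$ for all $t$, and $\ln|\cA|\leq O(1)(\ln\ln n)^2$. We write $p_t=1/\alpha_t$ and assign to $\alpha$ the weight
\[
\lambda_\alpha=\exp\Big\{-\frac{2\tau\sigma}m\sum_{t=1}^{h-1}z_t^2\Big\}.
\]
Index the coordinates of $\bR^{s^h}$ by the leaves of the complete $s$-ary tree of height $h$. The leaves have height 0, and $u\prec v$ means that $u$ is a child of $v$. For a node $v$ put
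\[
\|y\|_{\alpha,v}=|y(v)|\ \hbox{ if $v$ is a leaf},\qquad
\|y\|_{\alpha,v}=\Big(\sum_{u\prec v}\|y\|_{\alpha,u}^{p_t}\Big)^{1/p_t}\ \hbox{ if $v$ has height }t\geq1.
\]
Let $\|y\|_\alpha$ be the value at the root. With squares and square roots of vectors taken entrywise, our norm is
\begin{equation}\label{eq:norm}
\|x\|=\sum_{\alpha\in\cA}\big(\lambda_\alpha\|x^2\|_\alpha\big)^{1/2}.
\end{equation}
Each term is a multiple of an iterated $\ell_{2p_t}$ norm, so (\ref{eq:norm}) is an absolute norm. We shall prove that for every positive integer $j$ and every subspace $E$,
\begin{equation}\label{eq:goal}
\dim E\geq s^{16j}\quad\Rightarrow\quad T(E)\geq(\ln n)^{j/16-1}.
\end{equation}
The theorem follows, with $c=1/11008$, by restricting (\ref{eq:norm}) to $n$ coordinates and taking $j=\lfloor\omega/688\rfloor$. When this $j$ is 0, the conclusion is trivial.

From now on, $E$ and $j$ are as in (\ref{eq:goal}); in particular, $j\leq h$. Apply {\bf F1} to $E$ equipped with $\|\cdot\|_\infty$. In the resulting Euclidean structure the coordinate functionals have norm at most 1. So we get $x_i\in E$, $i\in I$, with $|I|\geq s^{16j}/2$, such that the vectors $w_i=x_i^2$ satisfy
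\begin{equation}\label{eq:w}
\|w_i\|_\infty\geq1/4\ \ \forall i,\qquad\sum_{i\in I}w_i(v)\leq1\ \hbox{ for every leaf }v.
\end{equation}

\subsubsection{Random sums}
Let $R=s^{15}$ and $\rho=s^{-10}$. A {\em $0$-cluster} is an index $i\in I$. An {\em $l$-cluster}, $1\leq l\leq j$, is a set of $R$ $(l-1)$-clusters built from pairwise disjoint sets of indices. Given probabilities $\rho_1,...,\rho_j\in(0,1]$, we associate with every cluster $c$ a random nonnegative vector $\xi_c$:
\[
\xi_i=w_i,\qquad\xi_c=\sum_{a\in c}\delta_a\xi_a\quad\hbox{for an $l$-cluster $c$, }l\geq1.
\]
Here the $\delta_a$, $a\in c$, are Bernoulli variables with mean $\rho_l$, and all Bernoulli variables involved are independent.

Fix $\alpha\in\cA$; we drop it from the notation when possible. For a node $v$ of height $t$, put
\[
\Phi(c,v)=\big(\bE\|\xi_c\|_v^{p_t}\big)^{1/p_t}.
\]
A {\em path} for an $l$-cluster $c$ and this node is an integer sequence $\bt=(t_1,...,t_l)$ with $0\leq t_1\leq...\leq t_l\leq t$. For $l=0$ put $\Psi_\emptyset(c,v)=\|w_c\|_v$. For $l\geq1$ define recursively
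\begin{equation}\label{eq:psi}
\Psi_\bt(c,v)=\begin{cases}
\big(\rho_l\sum_{a\in c}\Psi_{(t_1,...,t_{l-1})}(a,v)^{p_t}\big)^{1/p_t},&t_l=t,\\[3pt]
\big(\sum_{u\prec v}\Psi_\bt(c,u)^{p_t}\big)^{1/p_t},&t_l<t.
\end{cases}
\end{equation}
Thus $\Psi_\bt$ is a weighted iterated norm of the array $w_i(\cdot)$, in which the $l$-th level of the cluster is summed at height $t_l$ of the tree. When $v$ is the root we omit it.

\begin{lemma}\label{lem:path}
Let $c$ be an $l$-cluster and let $v$ have height $t$. Then
\begin{equation}\label{eq:HL}
\Phi(c,v)\geq H:=\Big(\sum_{u\prec v}\Phi(c,u)^{p_t}\Big)^{1/p_t},\qquad
\Phi(c,v)\geq L:=\Big(\rho_l\sum_{a\in c}\Phi(a,v)^{p_t}\Big)^{1/p_t}
\end{equation}
for $t\geq1$ and for $l\geq1$, respectively. Moreover, with $C_0$ from {\bf F4},
\begin{equation}\label{eq:path}
\max_\bt\Psi_\bt(c,v)\leq\Phi(c,v)\leq(C_0p_h)^{t+l}\sum_\bt\Psi_\bt(c,v).
\end{equation}
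\end{lemma}
{\bf Proof.} The first inequality in (\ref{eq:HL}) holds because $p_t\geq p_{t-1}$. For the same reason, and since $p_0=1$, induction on $t$ gives $\|y+y'\|_v^{p_t}\geq\|y\|_v^{p_t}+\|y'\|_v^{p_t}$ for $y,y'\geq0$. This yields the second inequality.

If $l=0$ or $t=0$, there is just one path, and $\Phi=\Psi_\bt$. Let $t,l\geq1$. For $u\prec v$, {\bf F4} gives
\[
\big(\bE\|\xi_c\|_u^{p_t}\big)^{1/p_t}\leq C_0p_t\Big[\Phi(c,u)+\Big(\rho_l\sum_{a\in c}\bE\|\xi_a\|_u^{p_t}\Big)^{1/p_t}\Big].
\]
Taking the $\ell_{p_t}$ norm in $u$, we get $\Phi(c,v)\leq C_0p_h(H+L)$. Now (\ref{eq:path}) follows by induction on $t+l$ and the triangle inequality. The term $H$ accounts for the paths with $t_l<t$, and $L$ for those with $t_l=t$. \qed

\medskip
There are at most $4^h$ paths. In view of (\ref{eq:par}), for every $j$-cluster $c$ we therefore have
\begin{equation}\label{eq:D}
\max_\bt\Psi_\bt(c)\leq\Phi(c)\leq{\rm e}^D\max_\bt\Psi_\bt(c).
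\end{equation}

\subsubsection{Extremal clusters}
In this section $\rho_1=...=\rho_j=\rho$. Let $V_l(\alpha)$ be the maximum of $\Phi(c)$ over all $l$-clusters. As long as $|I|\geq R^j$, these quantities are well defined, and
\[
1/4\leq V_l(\alpha)\leq s.
\]
The lower bound follows from (\ref{eq:w}), (\ref{eq:HL}) and $\rho R\geq1$. The upper bound holds since the entries of $\xi_c$ do not exceed 1 and $\sum_{t\geq1}\alpha_t\leq1$.

\begin{lemma}\label{lem:mono}
One can replace $I$ with a subset of cardinality at least $R^j$ for which $V_0(\alpha)\leq V_1(\alpha)\leq...\leq V_j(\alpha)$ for all $\alpha\in\cA$.
\end{lemma}
{\bf Proof.} Suppose that $V_l(\alpha)<V_{l-1}(\alpha)$ for some $l$ and $\alpha$. Take a maximal collection of $(l-1)$-clusters $a$ with disjoint index sets and with $\Phi(a)\geq V_{l-1}(\alpha)/2$. It has fewer than $R$ members, since otherwise (\ref{eq:HL}) would give $V_l(\alpha)\geq s^{5\beta}V_{l-1}(\alpha)/2\geq V_{l-1}(\alpha)$. Delete their indices from $I$. This removes fewer than $R^j$ indices, at least halves $V_{l-1}(\alpha)$, and increases none of the other maxima. Repeat as long as possible.

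During the first $s/4$ deletions we still have $|I|\geq R^j$, so all the maxima stay in $[1/4,s]$. Hence the process stops after at most $|\cA|h\log_2(4s)\leq s/8$ deletions. \qed

\medskip
We make this replacement. The next lemma is the key step. It says that a path which sums two levels of a cluster at the same height is far from extremal.
\begin{lemma}\label{lem:rep}
Let $\alpha\in\cA$, let $c$ be a $j$-cluster, and let $\bt$ be a path with two equal entries. Then $\Psi_\bt(c)\leq2s^{-\beta}V_j(\alpha)$.
\end{lemma}
{\bf Proof.} Put $V=V_j(\alpha)$. Let $t$ be the largest repeated value in $\bt$, and let $p=p_t$. Suppose that $t$ occupies exactly the positions $l+1,...,l+q$, where $q\geq2$. Write $\psi=\Psi_{(t_1,...,t_l)}$. For an $(l+q)$-cluster $b$ within $c$ and a node $v$ of height $t$,
\begin{equation}\label{eq:run}
\Psi_{(t_1,...,t_{l+q})}(b,v)^p=\rho^q\sum_a\psi(a,v)^p,
\end{equation}
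where $a$ runs through the $R^q$ $l$-clusters within $b$.

By (\ref{eq:psi}), $\Psi_\bt(c)$ is obtained by applying a monotone norm $\cN$ to the array $\Psi_{(t_1,...,t_{l+q})}(b,v)$ indexed by $(b,v)$. The entries of $\bt$ greater than $t$ are distinct, and $\rho R=s^5$. So the value of $\cN$ at the all-ones array is
\begin{equation}\label{eq:N}
\prod_{t'>t}s^{\alpha_{t'}}\prod_{l'>l+q}(\rho R)^{\alpha_{t_{l'}}}\leq s^{6\sum_{t'>t}\alpha_{t'}}\leq s^{1/p}.
\end{equation}
If $t=0$, then $l=0$ and $p=1$, and (\ref{eq:run}) is at most $\rho^2$ by (\ref{eq:w}). Then $\Psi_\bt(c)\leq s^{-19}$, which suffices because $V\geq1/4$.

Let $t\geq1$, and fix $b,v$. Call {\em heavy} the $R$ clusters $a$ with the largest $\psi(a,v)$, and call the others {\em light}. Let $z$ be the smallest value of $\psi(a,v)$ on the heavy clusters. The heavy clusters form an $(l+1)$-cluster $b'$, so by Lemmas \ref{lem:path} and \ref{lem:mono},
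\[
\rho\sum_{a\ \rm heavy}\psi(a,v)^p\leq\Phi(b',v)^p\leq\Phi(b')^p\leq V^p.
\]
Hence the heavy clusters contribute at most $s^{-10}V^p$ to (\ref{eq:run}), and $z^p\leq s^{-5}V^p$.

We turn to the light clusters. Since $l=0$ or $t_l<t$, we have $\psi(a,v)^p=\sum_{u\prec v}\psi(a,u)^p$. In particular, $\psi(a,u)\leq z$ for light $a$. Put $p'=p_{t-1}\leq p/2$ and $Y_u=(\rho^q\sum_a\psi(a,u)^{p'})^{1/p'}$. Then
\[
\rho^q\sum_{a\ \rm light}\psi(a,u)^p\leq z^{p-p'}Y_u^{p'}\leq s^{-1}Y_u^p+sz^p.
\]
Indeed, the middle expression is at most $s^{-1}Y_u^p$ when $z^p\leq s^{-2}Y_u^p$, and at most $sz^p$ otherwise.

Let $\bt'$ be the path obtained from $\bt$ by replacing the $q$ entries equal to $t$ with $t-1$. By (\ref{eq:psi}), $\sum_{u\prec v}Y_u^p=\Psi_{(t'_1,...,t'_{l+q})}(b,v)^p$. Summing over the $s$ children of $v$ and adding the heavy part, we get
\[
\Psi_{(t_1,...,t_{l+q})}(b,v)^p\leq s^{-2}V^p+s^{-1}\Psi_{(t'_1,...,t'_{l+q})}(b,v)^p.
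\]
Take $p$-th roots and apply $\cN$, which is the same for $\bt$ and $\bt'$. By (\ref{eq:N}) and (\ref{eq:path}),
\[
\Psi_\bt(c)\leq s^{-1/p}V+s^{-1/p}\Psi_{\bt'}(c)\leq2s^{-1/p}V\leq2s^{-\beta}V.
\]
The lemma is proved. \qed

\subsubsection{Completing the proof}
\step{1} Choose a $j$-cluster $c$ which maximizes $\max_\alpha\lambda_\alpha\Phi(c)$ when all $\rho_l$ equal $\rho$. The maximal value is $\Lambda=\max_\alpha\lambda_\alpha V_j(\alpha)$. We keep $c$ fixed and perturb the probabilities:
\[
\rho_l=\rho\,{\rm e}^{-\eta_l},\qquad\eta\in\cG:=\frac{6\sigma}m\{0,1,...,g-1\}^j.
\]
Write $\Phi(\alpha,\eta)$ for the resulting value of $\Phi(c)$, and $Z_\bt(\alpha,\eta)$ for that of $\ln(\lambda_\alpha\Psi_\bt(c))$. By (\ref{eq:psi}),
\begin{equation}\label{eq:Z}
Z_\bt(\alpha,\eta)=F_\bt(\alpha)+\ln\lambda_\alpha-\sum_{l=1}^j\alpha_{t_l}\eta_l.
\end{equation}
Up to a linear function of $\alpha$, $F_\bt(\alpha)$ is the logarithm of an iterated $\ell_p$ norm of a fixed nonzero array, with reciprocal exponents taken among the coordinates of $\alpha$. By H\"older's inequality, $F_\bt$ is convex in $\alpha$.

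Let $G(\eta)=\max_\alpha\ln(\lambda_\alpha\Phi(\alpha,\eta))$. Let $\cL(\eta)$ be the set of $\alpha\in\cA$ with $\ln(\lambda_\alpha\Phi(\alpha,\eta))\geq G(\eta)-D$.

\step{2} {\sl Every $\alpha\in\cA$ belongs to $\cL(\eta)$ for at most $M:=2^{h+1}g^2$ points $\eta\in\cG$.}

Let $\alpha\in\cL(\eta)$. We first note that $|z_t|<m$ for $1\leq t<h$. Indeed, moving $z_t$ from $\pm m$ to $\pm(m-1)$ multiplies $\lambda_\alpha$ by at least $s^{2\tau}$. It multiplies $\|\cdot\|_\alpha$, and hence $\Phi(\alpha,\eta)$, by at least $s^{-\tau}$. This is impossible for $\alpha\in\cL(\eta)$, since $\tau\sigma>D$.

Next, by (\ref{eq:D}) there is a path $\bt$ with
\begin{equation}\label{eq:near}
Z_\bt(\alpha,\eta)\geq G(\eta)-2D.
\end{equation}
This path is strictly increasing. Indeed, the sum in (\ref{eq:Z}) lies in $[0,\beta\sigma/2]$ by (\ref{eq:par}), so (\ref{eq:D}) gives $G(\eta)\geq\ln\Lambda-D-\beta\sigma/2$. For a path with two equal entries, Lemma \ref{lem:rep} gives
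\[
Z_\bt(\alpha,\eta)\leq Z_\bt(\alpha,0)\leq\ln\Lambda+1-\beta\sigma<G(\eta)-2D.
\]

There are at most $2^{h+1}$ strictly increasing paths. So it suffices to show that, for fixed $\alpha$ and $\bt$ as above, (\ref{eq:near}) holds for at most $g^2$ points of $\cG$. Suppose that it holds for $\eta$ and $\eta'$, and let $l$ be such that $1\leq t_l<h$. Let $\alpha^\pm\in\cA$ be obtained from $\alpha$ by adding $\pm\tau$ to $\alpha_{t_l}$. Since $Z_\bt\leq G$ everywhere,
\[
\big[Z_\bt(\alpha^+,\eta)-Z_\bt(\alpha,\eta)\big]+\big[Z_\bt(\alpha^-,\eta')-Z_\bt(\alpha,\eta')\big]\leq4D.
\]
We evaluate the left hand side by (\ref{eq:Z}). The second difference of $F_\bt$ is nonnegative, and that of $\ln\lambda_\alpha$ equals $-4\tau\sigma/m$. As $t_l$ occurs in $\bt$ only once, we obtain
\[
\tau(\eta_l'-\eta_l)\leq4\tau\sigma/m+4D\leq5\tau\sigma/m.
\]
The same holds with $\eta$ and $\eta'$ exchanged. The mesh of $\cG$ is $6\sigma/m$, so $\eta_l=\eta_l'$. At most two positions $l$ have $t_l\in\{0,h\}$, and the claim follows.

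\step{3} {\sl For every $\eta\in\cG$ there is a nonzero vector $y_\eta=\sum_{i\in J_\eta}w_i$, $J_\eta\subset I$, such that}
\begin{equation}\label{eq:half}
\sum_{\alpha\in\cL(\eta)}\big(\lambda_\alpha\|y_\eta\|_\alpha\big)^{1/2}\geq\tfrac12\|\sqrt{y_\eta}\|.
\end{equation}
The exponent $p=p_h$ is the same for all $\alpha$. By the definition of $\cL(\eta)$,
\[
\bE\sum_{\alpha\notin\cL(\eta)}(\lambda_\alpha\|\xi_c\|_\alpha)^p\leq|\cA|{\rm e}^{-pD}\,\bE\max_\alpha(\lambda_\alpha\|\xi_c\|_\alpha)^p.
\]
So some nonzero realization $y_\eta$ of $\xi_c$ satisfies the same inequality without the expectations. For $x=\sqrt{y_\eta}$, the terms of (\ref{eq:norm}) with $\alpha\notin\cL(\eta)$ then sum to at most $|\cA|^2{\rm e}^{-D/2}\leq1/2$ times the largest term. This gives (\ref{eq:half}).

\step{4} Put $\nu_\eta=\|\sqrt{y_\eta}\|$ and consider the independent symmetric random vectors
\[
\zeta_\eta=\nu_\eta^{-1}\sum_{i\in J_\eta}\varepsilon_{\eta i}x_i\in E,\qquad\eta\in\cG.
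\]
By Hoeffding's inequality and the union bound over the $s^h\leq n^2$ coordinates, the entries of $\zeta_\eta$ are bounded in magnitude by those of $\chi\sqrt{y_\eta}/\nu_\eta$, where $\chi$ is a random scalar with $\bE\chi^2\leq O(1)\ln n$. The norm is absolute, so $\bE\|\zeta_\eta\|^2\leq O(1)\ln n$. Hence
\[
\bE\Big\|\sum_\eta\zeta_\eta\Big\|\leq O(1)\,T(E)\sqrt{g^j\ln n}.
\]
On the other hand, use Jensen's inequality, Khinchin's inequality in each coordinate, then 2$^o$ and (\ref{eq:half}):
\begin{align*}
\sqrt2\,\bE\Big\|\sum_\eta\zeta_\eta\Big\|&\geq\Big\|\Big(\sum_\eta\nu_\eta^{-2}y_\eta\Big)^{1/2}\Big\|
\geq\sum_{\alpha\in\cA}\max_\eta\nu_\eta^{-1}\big(\lambda_\alpha\|y_\eta\|_\alpha\big)^{1/2}\\
&\geq\frac1M\sum_\eta\sum_{\alpha\in\cL(\eta)}\nu_\eta^{-1}\big(\lambda_\alpha\|y_\eta\|_\alpha\big)^{1/2}\geq\frac{g^j}{2M}.
\end{align*}
Since $M\leq O(1)\ln^{1/3}n$, we conclude that
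\[
T(E)\geq\frac{g^{j/2}}{O(1)\ln^{5/6}n}\geq(\ln n)^{j/16-1}.
\]
This is (\ref{eq:goal}). \qed

\subsection{Proof of Theorem \ref{th:ill}}
The lower bound for (a) and (b) follows from Theorem \ref{th:low} and (\ref{eq:type}). The subspace built in the proof of that theorem also has property (ii) of Proposition \ref{pr:agg}, which gives (c). For (d) and (e) we use Theorem \ref{th:sym}.

For the upper bound, let $E$ be a subspace of dimension $k\geq16$ of the space from Theorem \ref{th:up}, and let $E$ have one of the five properties. Then $E$ contains a subspace $E'$ of dimension $\lfloor k^{1/4}\rfloor$ with $T(E')\leq O(1)\ln^{3A}n$. For (a)--(c) this follows from (\ref{eq:type}) and \cite[Theorem 3.1]{JN22}. For (d) and (e) it follows from (\ref{eq:type}) and Proposition \ref{pr:sym}. By Theorem \ref{th:up}, $\ln\dim E'\leq O(1)A\ln n/\ln\ln n$. \qed

\subsection{Standard facts}\label{sec:facts}
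\begin{description}
\item[F1] (Dvoretzky--Rogers lemma, see \cite{AGM}.) Every $n$-dimensional normed space carries a Euclidean norm $|\cdot|\geq\|\cdot\|$ and orthonormal vectors $e_1,...,e_{\lceil n/2\rceil}$ with $\|e_i\|\geq1/2$.
\item[F2] (Milman's form of Dvoretzky's theorem, see \cite{AGM}.) For $\epsilon\in(0,1)$ there is $C(\epsilon)$ with the following property. If $\|\cdot\|\leq b\|\cdot\|_2$ on $\bR^n$ and $\bE\|g\|\geq C(\epsilon)b\sqrt k$ for a standard Gaussian $g$, then on some $k$-dimensional subspace $\|\cdot\|$ is within factor $1+\epsilon$ of a Euclidean norm.
\item[F3] (Talagrand \cite{Tal95a}.) Let $\xi$ have independent entries in $[-1,1]$, and let $G$ be convex with Euclidean Lipschitz constant $L$. Then ${\rm Prob}\{|G(\xi)-\bE G(\xi)|>t\}\leq O(1)\exp\{-t^2/(O(1)L^2)\}$ for $t>0$.
\item[F4] (Hoffmann-J{\o}rgensen inequality with Talagrand's constant; apply \cite[Theorem 6.20]{LT} after centering.) There is an absolute constant $C_0\geq1$ such that for every seminorm, every $p\geq2$, and all independent random vectors $\zeta_i$ taking finitely many values,
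\[
\Big(\bE\Big\|\sum_i\zeta_i\Big\|^p\Big)^{1/p}\leq C_0p\Big[\bE\Big\|\sum_i\zeta_i\Big\|+\Big(\sum_i\bE\|\zeta_i\|^p\Big)^{1/p}\Big].
\]
\item[F5] (Symmetrization and the contraction principle, see \cite{GZ84} and \cite[Theorem 4.12]{LT}.) Let $S\subset\bR^N$ be bounded, and let $\delta_i$ be as in Lemma \ref{lem:sel}. Then
\[
\bE\sup_{u\in S}\sum_i(\delta_i-\rho)|u_i|\leq2\bE\sup_{u\in S}\sum_i\varepsilon_i\delta_i|u_i|\leq2\bE\sup_{u\in S}\sum_i\varepsilon_i\delta_iu_i.
\]
\end{description}

\end{document}
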